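# Policy Evaluation in Distributional LQR without a Noise Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random return of the discounted linear quadratic regulator (LQR) has a known series expression for any i.i.d. disturbance. The existing guarantees for approximating its distribution function require a bounded noise density. We remove this requirement under a rank-type condition which, for full-dimensional noise, says only that the closed loop is not deadbeat. We prove that the characteristic function of the return decays polynomially, with an exponent of order $1/(1-\gamma)$ as the discount factor $\gamma$ tends to one. This order is optimal for every finitely supported noise. Hence the distribution function is Hölder continuous for every $\gamma$, and the return has a $C^j$ density for every $\gamma$ close enough to one, even under coin-flip noise. For $\gamma$ close to one, truncating the series after $N$ terms changes the distribution function by $O(\gamma^N/\sqrt{1-\gamma})$, which is sharp in both $N$ and $\gamma$. We also obtain sensitivity bounds, model-free guarantees and an extension to partially observable systems.

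**Index Terms.** Distributional LQR, policy evaluation, discrete noise, Fourier decay, partially observable system.

## I. Introduction

Distributional reinforcement learning [1] evaluates a policy through the law of its discounted return. For LQR, Wang et al. [2], [3] wrote the return as a quadratic series in the disturbances. They proved that this series solves the random variable Bellman equation for any i.i.d. noise [2, Theorem 1]. They also gave a bound $c_0\gamma^N$ on the error in the cumulative distribution function (CDF) caused by keeping $N$ terms [2, Theorem 4].

The second result is what makes the series usable. It assumes a bounded noise density and a closed-loop matrix of norm less than one. The density assumption excludes quantised noise, noise resampled from data, and noise that enters through fewer channels than there are states.

There is reason to doubt that the assumption can be dropped. Even for a discounted sum of independent coin flips, the existence of a density depends on arithmetic properties of $\gamma$ [9], [10]. This leads to the following question:

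> *If the noise has no density, how regular is the return distribution, and can it still be approximated at the rate $\gamma^N$?*

We show that the quadratic cost and the memory of the closed loop together smooth the return, with no arithmetic condition on $\gamma$.

### A. Related Work

The closest work is [2], whose sensitivity and model-free bounds also assume a bounded noise density. Teng et al. [4] study the truncated return as a quadratic form. Under a positive definiteness condition, they find its density for Gaussian noise and prove that its CDF is log-concave for log-concave noise. Teng, Wang and Gao [5] compute the variance of the return for symmetric noise, without the norm condition. These results do not describe the regularity of the return under discrete noise. The logarithmic moment condition used below is the one found in [6] for finite state spaces.

For general polynomials in independent variables, the total variation bounds of [7], [8] use a Doeblin-type condition, which discrete noise violates. Smoothing from discrete inputs is known in other settings. Examples are the invariant measures of generic solenoidal attractors [11], [12], and certain self-similar measures in dimension at least three with contraction close to one [14]. Fourier decay for invariant measures of skew products is studied in [13].

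Our proof borrows two ideas. One is Weyl's symmetrisation, used for quadratic forms by Götze [15]. The other is to gain a fixed factor at each scale of a bilinear oscillatory integral, as Dyatlov and Jin do in proving fractal uncertainty principles [16], [17], the second time by Dolgopyat's method.

### B. Contributions

1. We strengthen the characterisation in [2, Theorem 1] by a bound on the characteristic function that is uniform in the initial state and the discount factor. It yields Hölder continuity and smooth densities without any regularity of the noise (Theorem 1).
2. We prove the truncation bound of [2, Theorem 4] without the norm condition and, for $\gamma$ close to one, without a noise density. We identify its exact leading term and its dependence on $1-\gamma$. For smaller $\gamma$, convergence is still geometric (Theorem 2).
3. We extend the sensitivity and model-free bounds in the same way (Theorems 3 and 4). We also cover partially observable systems with fewer outputs than states (Corollary 1).
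4. We show that the order of the decay exponent is optimal, and that restrictions on the closed loop and on $\gamma$ are needed (Theorem 5). For a scalar system with coin-flip noise, we prove that $\gamma\ge0.99$ suffices (Proposition 2).

### C. Organisation and Notations

Section II sets up the problem and Section III states the results. Section IV treats partial observation, Section V works out an example, and Section VI concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb N=\{0,1,\dots\}$, $\lambda=\ln(1/\gamma)$, and
$$d_{\rm Kol}(X,X')=\sup_z|\mathbb P(X\le z)-\mathbb P(X'\le z)|.$$
A matrix is stable if its spectral radius is less than one. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the data $A_K,Q_K,\mathcal D$ defined next.

## II. Problem Statement

### A. Classical Discounted LQR

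Consider the system $x_{t+1}=Ax_t+Bu_t+w_t$ in $\mathbb R^n$, with $x_0=x$. The $w_t$ are i.i.d. with a law $\mathcal D$ that is not a point mass. The stage cost is $x_t^TQx_t+u_t^TRu_t$ with $Q,R>0$, and $\gamma\in(0,1)$. Fix a policy $u_t=Kx_t$ and put
$$A_K=A+BK,\qquad Q_K=Q+K^TRK.$$
We assume throughout that $A_K$ is stable and $\mathbb E\ln(1+\|w_0\|)<\infty$. The matrix $P=\sum_{t\ge0}\gamma^t(A_K^t)^TQ_KA_K^t$ solves $P=Q_K+\gamma A_K^TPA_K$ and is bounded uniformly in $\gamma$.

### B. Distributional LQR

The random return is $\sum_{t\ge0}\gamma^tx_t^TQ_Kx_t$. Its expression in [2] is
$$G^K(x)=x^TPx+\sum_{k=0}^\infty\gamma^{k+1}\Big(w_k^TPw_k+2w_k^TPA_K^{k+1}x+2\sum_{\tau<k}w_k^TPA_K^{k-\tau}w_\tau\Big).\tag{1}$$
The random variable Bellman equation is
$$G^K(x)\overset D=x^TQ_Kx+\gamma G^K(A_Kx+w),\tag{2}$$
where $w\sim\mathcal D$ is independent of the $w_k$. Let $G^K_N(x)$ be (1) with the sum restricted to $k<N$. Write $F$ and $F_N$ for the CDFs of $G^K(x)$ and $G_N^K(x)$, and $\varphi(\xi)=\mathbb Ee^{\mathrm i\xi G^K(x)}$.

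**Example 1.** Let $n=1$, $A=B=Q=R=1$, $K=-1/2$, and let $w_t=\pm1$ with equal probability. Every $G_N^K(x)$ takes finitely many values, and the CDF bounds of [2] do not apply. We will see that the law of $G^K(x)$ is singular for $\gamma<1/2$ and has a continuous density for every $\gamma\ge0.99$.

## III. Main Results on Distributional LQR

### A. Characterisation of the Return Distribution

Let $V$ be the span of all differences of points in the support of $\mathcal D$, and let $\Pi$ be the orthogonal projection onto $V$. We measure the memory of the closed loop by
$$h=\max_{n\le m<2n}\|\Pi PA_K^m\Pi\|.$$
The next theorem is our main result. Its fixed-point statement is due to [2], and its proof is in Appendix A.

**Theorem 1.** *The series (1) converges absolutely almost surely, equals the random return, and solves (2). There are $c,C>0$, depending only on $A_K$ and $\mathcal D$, such that for all $\gamma\in(0,1)$, $x\in\mathbb R^n$ and $\xi\in\mathbb R$,*
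$$|\varphi(\xi)|\le C\,(1+\gamma^2h^2\xi^2)^{-\alpha/2},\qquad\alpha=\frac{c}{\lambda(1+\lambda)}.\tag{3}$$
*Moreover, the following hold.*

*(a) If $h>0$, then $F$ is Hölder continuous of order $\min\{\alpha,1/2\}$.*

*(b) For each $j\in\mathbb N$ there are $\gamma_j\in[1/2,1)$ and $C_j$, depending only on $j,A_K,\mathcal D$, with the following property. If $h>0$ and $\gamma\ge\gamma_j$, then $G^K(x)$ has a density $f\in C^j(\mathbb R)$, and*
$$\sup_z|f^{(j)}(z)|\le C_j\big(\sqrt{1-\gamma}/h\big)^{j+1}.$$

*(c) If $\mathcal D$ has a density, then $G^K(x)$ has a $C^\infty$ density for every $\gamma$, whether or not $h>0$.*

Up to the factor $C$, the bound (3) is the modulus of the characteristic function of a scaled chi-square variable with $2\alpha$ degrees of freedom. For $\gamma\ge1/2$ we have $\alpha\ge c/(4(1-\gamma))$.

The condition $h>0$ is mild, as the next statement shows. It is proved in Appendix B.

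**Proposition 1.** *If $V=\mathbb R^n$, then $h\ge\lambda_{\min}(Q_K)\|A_K^n\|$, and $h>0$ if and only if $A_K$ is not nilpotent. For general $V$, we have $h>0$ for all but finitely many $\gamma$, unless $Q_KA_K^t\Pi=0$ for all $t\ge n$.*

### B. Model-Based Approximation of the Return Distribution

Put $D_x=(1-\gamma)^{-1}+\|x\|^2$. Our error bounds hold in three regimes, each with its own modulus $\omega$.

| Regime | Hypotheses | $\omega(\delta)$ |
|---|---|---|
| R1 | any noise, $h>0$, any $\gamma$ | $(\delta/(\gamma h))^{\min\{\alpha,1/2\}}$ |
| R2 | any noise, $h>0$, $\gamma\ge\gamma_0$ | $\sqrt{1-\gamma}\,\delta/h$ |
| R3 | $\mathcal D$ has a density, possibly unbounded; any $\gamma$ | $\delta$ |

Only in R3 may the constants depend on $\gamma$. The next theorem is proved in Appendix C.

**Theorem 2.** *Suppose that $\mathbb E\|w_0\|^2<\infty$. In each regime, for all $x$ and $N$,*
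$$\sup_z|F(z)-F_N(z)|\le C\,\omega(D_x\gamma^N).\tag{4}$$
*In R2 and R3, if the noise has mean zero and covariance $\Sigma$, then*
$$\lim_{N\to\infty}\sup_z\Big|\frac{F_N(z)-F(z)}{\gamma^N}-\kappa f(z)\Big|=0,\qquad\kappa=\frac{\gamma\operatorname{tr}(P\Sigma)}{1-\gamma}.\tag{5}$$
*If also $V=\mathbb R^n$, $A_K$ is not nilpotent and $\mathbb E\|w_0\|^4<\infty$, then for fixed $x$ the constant $\kappa\max f$ has exact order $(1-\gamma)^{-1/2}$ as $\gamma\to1$.*

For $V=\mathbb R^n$, non-nilpotent $A_K$ and fixed $x$, the bound in R2 is thus $O(\gamma^N/\sqrt{1-\gamma})$, and neither factor can be improved.

**Remark 1.** Regime R3 alone covers the hypotheses of [2, Theorem 4]. In the version cited, that proof convolves the laws of $G_N^K(x)$ and $G^K(x)-G_N^K(x)$, which are dependent in general. It also uses a bounded density for $G_N^K(x)$, which fails for Gaussian noise when $n=N=1$. Our argument uses neither step.

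### C. Sensitivity Analysis of the Return Distribution

Let $\tilde G^K(x)$ be the return when $A_K$ is replaced by a stable matrix $\tilde A_K$. The next two theorems are proved in Appendix D.

**Theorem 3.** *Suppose that $\mathbb E\|w_0\|^2<\infty$ and that the unperturbed system is in one of the three regimes. Then, for every stable $\tilde A_K$,*
$$d_{\rm Kol}\big(G^K(x),\tilde G^K(x)\big)\le C\,\omega\big(D_x\|\tilde A_K-A_K\|\big).$$

In contrast with [2, Theorem 3], the perturbation need not be small.

### D. Model-Free Approximation of the Return Distribution

Let $\hat F$ be the empirical CDF of $M$ independent samples of $\sum_{t=0}^T\gamma^tx_t^TQ_Kx_t$, as in [2, Algorithm 1].

**Theorem 4.** *Suppose that $\mathbb E\|w_0\|^2<\infty$ and let $\delta\in(0,1)$. In each regime, with probability at least $1-\delta$,*
$$\sup_z|\hat F(z)-F(z)|\le\sqrt{\frac{\ln(2/\delta)}{2M}}+C\,\omega(D_x\gamma^{T+1}).$$

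### E. Optimality of the Results

The following theorem is proved in Appendix E.

**Theorem 5.** *Let $\mathcal D$ have exactly $s<\infty$ support points, with smallest and largest masses $p_{\min}$ and $p_{\max}$.*

*(a) If $|\varphi(\xi)|=O(|\xi|^{-a})$, then $a\le\ln(1/p_{\min})/\lambda$.*

*(b) If $\gamma<1/s$, then the law of $G^K(x)$ is singular.*

*(c) If $h>0$, then $\sup_z|F(z)-F_N(z)|\ge p_{\max}^N/2$. Hence the rate $\gamma^N$ fails for $\gamma<p_{\max}$.*

*(d) Let $n=1$ and $A_K=0$, so that $h=0$. For noise uniform on $\{-1,1\}$, we have $\sup_z|F(z)-F_N(z)|=1$ for all $N$ and $\gamma$.*

## IV. Extension to Partially Observable Systems

Suppose that only $y_t=C_ox_t+s_t\in\mathbb R^l$ is measured, where the pairs $(w_t,s_t)$ are i.i.d. Use the observer $\hat x_{t+1}=A\hat x_t+Bu_t+L(y_t-C_o\hat x_t)$ and the control $u_t=K\hat x_t$. As in [2], the state $(x_t,x_t-\hat x_t)$ has closed-loop matrix, noise and cost matrix
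$$\bar A=\begin{bmatrix}A_K&-BK\\0&A-LC_o\end{bmatrix},\quad\bar w_t=\begin{bmatrix}w_t\\w_t-Ls_t\end{bmatrix},\quad\bar Q=\begin{bmatrix}Q_K&-K^TRK\\-K^TRK&K^TRK\end{bmatrix}.$$
The noise $\bar w_t$ lies in a subspace of dimension at most $n+l$. For $l<n$ it therefore has no density on $\mathbb R^{2n}$, even if it is Gaussian. The hypothesis of [2, Corollaries 3 and 4] then fails. Our results do cover this case.

**Corollary 1.** *Suppose that $\bar A$ is stable and $\mathbb E\ln(1+\|\bar w_0\|)<\infty$. Define $h$ from $\bar A,\bar Q$ and the law of $\bar w_0$, with $2n$ in place of $n$. Then (3) and Theorem 1(a), (b) hold for the augmented return. If $\mathbb E\|\bar w_0\|^2<\infty$, so do (4), (5) and Theorem 3 in the applicable regimes among R1 and R2. If the impulse response $[I\ \ 0]\bar A^t\Pi$ is not eventually zero, then $h>0$ for all but finitely many $\gamma$.*

Indeed, the proofs of these statements, and of the second part of Proposition 1, use only that the cost matrix is positive semidefinite. Also, $\bar Q\bar x=0$ forces the first block of $\bar x$ to vanish, since $Q>0$.

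## V. A Worked Example

The constants in Theorem 1 are not optimised. For Example 1, a finer estimate gives a threshold within the range of commonly used discount factors. The proof is in Appendix F.

**Proposition 2.** *In Example 1, let $\gamma\ge0.99$. Then, uniformly in $x$,*
$$|\varphi(\xi)|=O(|\xi|^{-a}),\qquad a=0.018\,(1/\lambda-1.5)>1.7.$$
*The return has a continuous density, and the conclusions of Theorems 2–4 for regime R3 hold. For $\gamma\ge0.999$, the density is of class $C^{16}$.*

By Theorem 5(a), no exponent above $(\ln2)/\lambda$ is possible in this example.

## VI. Conclusions

A closed loop with memory smooths the LQR return whatever the noise law, and the amount of smoothing is proportional to the effective horizon. This extends the approximation theory of distributional LQR to discrete and degenerate disturbances. We have not determined the smallest discount factor at which a density appears. We have also not classified the case of noise without a density when $h=0$, which includes the Bernoulli convolutions.

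## Appendix

Throughout, we write $A$ for $A_K$, $G$ for $G^K(x)$ and $G_N$ for $G^K_N(x)$.

### A. Proof of Theorem 1

Call a sequence $(w_k)$ *tempered* if $\ln(1+\|w_k\|)/k\to0$. By the logarithmic moment condition and the Borel–Cantelli lemma, the noise is almost surely tempered. For a tempered sequence, (1) converges absolutely and $\gamma^N\|x_N\|^2\to0$. The Lyapunov equation gives
$$x_k^TQ_Kx_k+\gamma x_{k+1}^TPx_{k+1}-x_k^TPx_k=\gamma\big(w_k^TPw_k+2w_k^TPAx_k\big).$$
Multiplying by $\gamma^k$ and summing, we get
$$G_N=\sum_{t<N}\gamma^tx_t^TQ_Kx_t+\gamma^Nx_N^TPx_N.\tag{6}$$
Thus $G$ equals the return, and splitting off its first term gives (2).

We prove a stronger form of (3), which is needed later. A *quadratic series* is an expression
$$Y=Y_0+\sum_kb_k^Tw_k+\sum_{k,\tau}w_k^TY_{k\tau}w_\tau$$
with deterministic coefficients such that
$$\|Y\|_*:=|Y_0|+\sum_k\|b_k\|+\sum_{k,\tau}\|Y_{k\tau}\|<\infty.$$
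It converges absolutely almost surely if $\mathbb E\|w_0\|^2<\infty$. Without this moment we allow only $Y=0$. We seek a function $\Phi$ and a constant $C_*$ such that
$$\big|\mathbb E\big[e^{\mathrm i\xi(G+Y)}\,\big|\,(w_k)_{k\in S}\big]\big|\le e^{C_*|\xi|\|Y\|_*}\,\Phi(\xi)\quad\text{a.s.}\tag{7}$$
for all $x,\xi,Y$ and all $S\subset\mathbb N$ with $|S|\le2$.

**Step 1: reduction to bounded noise.** Fix $R_0$ with $p:=\mathbb P(\|w_0\|\le R_0)>0$, and let $\mu$ be $\mathcal D$ conditioned on this ball.

We say that $G$ *cancels on $J$ pairs with factor $\theta\in(0,1]$ at frequency $\xi$* if there are disjoint two-element sets $B_1,\dots,B_J\subset\mathbb N$ with the following property. Take any $I\subset\{1,\dots,J\}$ and call $w_k$ *live* if $k\in\bigcup_{i\in I}B_i$. Freeze all other variables at any tempered values. Then, for every real linear function $\mathcal L$ of the live variables,
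$$\big|\mathbb E_\mu e^{\mathrm i(\xi G+\mathcal L)}\big|\le\theta^{|I|},\tag{8}$$
where the live variables are i.i.d. with law $\mu$.

**Lemma 1.** *In this situation, the left side of (7) is at most*
$$\theta^{-2}\exp\big(R_0^2\theta^{-2}|\xi|\|Y\|_*\big)\,\big(1-p^2(1-\theta)\big)^J.$$

*Proof.* Let $I$ be the random set of those $i$ for which $B_i\cap S=\emptyset$ and both variables indexed by $B_i$ lie in the ball. Condition on $I$ and on all variables that are not live. The live variables are then i.i.d. with law $\mu$.

As a function of the live variables, $Y$ is an affine function plus $Y_2=\sum_{k,\tau\text{ live}}w_k^TY_{k\tau}w_\tau$. Expand $e^{\mathrm i\xi Y_2}$ in its power series. A product of $m$ monomials of $Y_2$ is bounded by $R_0^{2m}$ times the product of their coefficient norms, and it involves at most $2m$ pairs. Freeze those pairs and apply (8) to the others. The conditional expectation therefore has modulus at most
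$$\sum_{m\ge0}\frac{(R_0^2|\xi|\|Y\|_*)^m}{m!}\,\theta^{|I|-2m}=\theta^{|I|}\exp\big(R_0^2\theta^{-2}|\xi|\|Y\|_*\big).$$
Finally, $|I|$ is independent of $(w_k)_{k\in S}$ and is binomial, with success probability $p^2$ and at least $J-2$ trials. Since $1-p^2(1-\theta)\ge\theta$, averaging $\theta^{|I|}$ proves the claim. ∎

**Step 2: an almost triangular bilinear form.** Choose $R_0$ so large that differences of points in the support of $\mu$ span $V$. Let $d$ be the difference of two independent samples of $\mu$. Then $d$ is symmetric, $d\in V$, and $\|d\|\le\bar d:=2R_0$. There is $\sigma>0$ such that $\mathbb E(u^Td)^2\ge\sigma^2\|u\|^2$ for all $u\in V$. Put
$$t_0=1/\bar d^{\,2},\qquad\eta=\sigma^2/(5\bar d^{\,2}).$$

**Lemma 2.** *Let $y_1,\dots,y_J,z_1,\dots,z_J$ be i.i.d. with law $\mu$. Let $M_{ij}$ be real matrices such that, for every $i$,*
$$t_i:=\|\Pi M_{ii}\Pi\|\le t_0,\qquad\sum_{j<i}\|\Pi M_{ij}\Pi\|\le\eta t_i.$$
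*Then, for all measurable $g_1,g_2$ of modulus at most one,*
$$\Big|\mathbb E\,g_1(y)g_2(z)\exp\Big(\mathrm i\sum_{i,j}y_i^TM_{ij}z_j\Big)\Big|\le\exp\Big(-\frac{\sigma^4}{80}\sum_it_i^2\Big).$$

The blocks with $j>i$ are unrestricted. This is why no arithmetic condition arises.

*Proof.* Let $\psi(u)=\mathbb Ee^{\mathrm iu^Td}=|\mathbb Ee^{\mathrm iu^Ty_1}|^2$, and define
$$\varrho(u)=\sqrt{1-\psi(u)}=\big(\tfrac12\mathbb E|e^{\mathrm iu^Td}-1|^2\big)^{1/2}.$$
The second expression shows that $\varrho$ is even and subadditive, with $\varrho(u)\le\bar d\|u\|$. Since $1-\cos v\ge v^2/5$ for $|v|\le\pi$,
$$\varrho(u)^2\ge\sigma^2\|u\|^2/5\qquad\text{if }u\in V\text{ and }\bar d\|u\|\le\pi.\tag{9}$$

Denote the expectation in the lemma by $E$. Let $z'$ be an independent copy of $z$, and put $d_j=z_j-z_j'$. The Cauchy–Schwarz inequality in $y$ gives
$$|E|^2\le\mathbb E_{z,z'}\Big|\mathbb E_y\exp\Big(\mathrm i\sum_{i,j}y_i^TM_{ij}d_j\Big)\Big|.$$
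A second application gives
$$|E|^4\le\mathbb E\prod_i\psi\Big(\sum_jM_{ij}d_j\Big).\tag{10}$$
As $d_j\in V$ and $\psi(u)=\psi(\Pi u)$, we may replace each $M_{ij}$ by $\Pi M_{ij}\Pi$.

Put $a_i=\sum_{j>i}M_{ij}d_j$. The terms with $j<i$ sum to a vector of norm at most $\eta\bar dt_i$. Subadditivity gives $\varrho(u+e)^2\ge\frac12\varrho(u)^2-\varrho(e)^2$. Hence the $i$-th factor in (10) is at most
$$W_i=1-\tfrac12\varrho(a_i+M_{ii}d_i)^2+\sigma^4t_i^2/25.$$
This is a nonnegative function of $d_i,\dots,d_J$ alone. For any fixed $a$, the symmetry of $d$, subadditivity and (9) yield
$$\begin{aligned}\mathbb E\varrho(a+M_{ii}d)^2&=\tfrac12\mathbb E\big[\varrho(a+M_{ii}d)^2+\varrho(a-M_{ii}d)^2\big]\\&\ge\tfrac14\mathbb E\varrho(2M_{ii}d)^2\ge\tfrac{\sigma^2}5\,\mathbb E\|M_{ii}d\|^2\ge\tfrac{\sigma^4}5t_i^2.\end{aligned}$$
Thus $\mathbb E[W_i\mid d_{i+1},\dots,d_J]\le1-\sigma^4t_i^2/20$. Integrating out $d_1,d_2,\dots,d_J$ in this order completes the proof. ∎

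**Step 3: finding such a form inside the return.**

**Lemma 3.** *Let $\zeta=\gamma h|\xi|>0$ and $\Lambda=1+\max\{\ln\zeta,0\}$. Then $G$ cancels on $J$ pairs with factor $\theta$ at frequency $\xi$, where*
$$\theta=e^{-c\min\{1,\zeta^2\}},\qquad J\ge\frac{c\Lambda}{\lambda(1+\lambda)}-C.$$
*The constants depend only on $A$ and $\mathcal D$.*

*Proof.* Let $H_m=\Pi PA^m\Pi$ and $U_m=\max_{0\le j<n}\|H_{m+j}\|$, so that $U_n=h$. Let $\chi$ be the characteristic polynomial of $A$ with every zero root replaced by $1/2$. Then $\chi(A)A^n=0$.

For $m\ge n$, the $H_m$ therefore obey the linear recurrence given by $\chi$. Its companion matrix is stable and invertible. So there are $b\ge1$ and $r\in(0,1)$, depending only on $A$, such that
$$U_{m+j}\le br^jU_m,\qquad U_m\le bU_{m+1}\qquad(m\ge n,\ j\ge0).\tag{11}$$
Put $\nu=\ln(1/r)$ and $\beta_k=2|\xi|\gamma^{k+1}$. By (1), for $\tau<k$ the projected block coupling $w_k$ to $w_\tau$ in $\xi G$ has norm $\beta_k\|H_{k-\tau}\|$.

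*Choice of a partner.* For each integer $0\le k\le\Lambda/\lambda$, let $m(k)$ be the least $m\ge n$ with $\beta_kU_m\le t_0$. It is nonincreasing in $k$. Choose $\ell(k)\in[m(k),m(k)+n-1]$ with $\|H_{\ell(k)}\|=U_{m(k)}$, and set
$$\tau(k)=k-\ell(k),\qquad t(k)=\beta_kU_{m(k)}\le t_0.$$
If $m(k)>n$, then minimality and (11) give $t(k)>t_0/b$. If $m(k)=n$, then $t(k)=2\zeta\gamma^k\ge(2/e)\min\{1,\zeta\}$. In both cases,
$$t(k)\ge c\min\{1,\zeta\}.\tag{12}$$

Next, $\beta_kU_{n+j}\le2be^{\Lambda-k\lambda-j\nu}$. It follows that $\ell(k)\le C'+(\Lambda-k\lambda)/\nu$, where $C'=2n+\max\{\ln(2b/t_0),0\}/\nu$. Hence $\tau(k)\ge0$ whenever
$$C'+\frac{\Lambda}{\lambda+\nu}\le k\le\frac\Lambda\lambda.\tag{13}$$

For $k'<k$ in this range, we have $\ell(k')\ge m(k')\ge m(k)$. Therefore
$$\tau(k)-\tau(k')\ge k-k'-(n-1),\qquad k-\tau(k')\ge m(k)+(k-k').$$
By (11), the second inequality implies
$$\beta_k\|H_{k-\tau(k')}\|\le br^{k-k'}t(k).\tag{14}$$

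*Choice of the pairs.* Fix an integer $q\ge n$ with $br^q/(1-r^q)\le\eta$. Consider the pairs $\{\tau(k),k\}$, where $k$ runs over the multiples of $q$ in (13). On these multiples $\tau$ is strictly increasing, so each pair meets at most two others. We can thus select disjoint pairs making up at least a third of the total. Their number satisfies
$$J\ge\frac1{3q}\Big(\frac{\Lambda\nu}{\lambda(\lambda+\nu)}-C'\Big)-\frac13.$$
This gives the stated bound, because $\nu/(\lambda+\nu)\ge\min\{1,\nu\}/(1+\lambda)$.

*Verification of (8).* Take any subfamily $k_1<k_2<\cdots$ of the selected indices, and put $y_i=w_{k_i}$ and $z_i=w_{\tau(k_i)}$. With the other variables frozen, $\xi G+\mathcal L$ is a function of $y$, plus a function of $z$, plus $\sum_{i,j}y_i^TM_{ij}z_j$. For $j\le i$,
$$\|\Pi M_{ij}\Pi\|=\beta_{k_i}\|H_{k_i-\tau(k_j)}\|.$$
By (14) and the choice of $q$, Lemma 2 applies with $t_i=t(k_i)$. Together with (12), it gives (8). ∎

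**Step 4: noise with a density.**

**Lemma 4.** *Suppose that $\mathcal D$ has a density. For every ball with $p>0$ and every $\theta\in(0,1)$, there is $s_0>0$ with the following property. At every frequency $\xi\ne0$, $G$ cancels with factor $\theta$ on $J\ge\ln(|\xi|/s_0)/(2\lambda)-1$ pairs.*

*Proof.* Let $w,w'$ be independent with law $\mu$, and let $v=Aw+w'$. The pair $(w,v)$ has a density, so $w$ has a conditional density $g_v$ given $v$. Define
$$\Theta(s,v)=\sup_{a\in\mathbb R^n}\Big|\int e^{\mathrm i(sw^TQ_Kw+a^Tw)}g_v(w)\,dw\Big|\le1.$$
Suppose that $g_v$ is replaced by the indicator of a box aligned with an eigenbasis of $Q_K$. The supremum is then $O(|s|^{-1/2})$, by completing the square and using the boundedness of Fresnel integrals. Such indicators span a dense subspace of $L^1$, so $\Theta(s,v)\to0$ as $|s|\to\infty$. By dominated convergence, there is $s_0$ with $\mathbb E\Theta(s,v)\le\theta$ for $|s|\ge s_0$.

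Use the pairs $\{2j,2j+1\}$ with $|\xi|\gamma^{2j+1}\ge s_0$. For each live pair, condition on $v_j=Aw_{2j}+w_{2j+1}$. Since $x_{2j+2}=A^2x_{2j}+v_j$, this fixes every state except $x_{2j+1}=Ax_{2j}+w_{2j}$ for the live $j$. Consequently,
$$\xi G+\mathcal L=\text{const}+\sum_{j\text{ live}}\big(\xi\gamma^{2j+1}w_{2j}^TQ_Kw_{2j}+a_j^Tw_{2j}\big),$$
where the $a_j$ are fixed by the conditioning. The $w_{2j}$ are conditionally independent, so the conditional expectation has modulus at most $\prod_j\Theta(\xi\gamma^{2j+1},v_j)$. The $v_j$ are independent, and (8) follows. ∎

**Step 5: conclusion.** In Lemma 3, $\theta$ is bounded below by a constant and $1-\theta\ge c\min\{1,\zeta^2\}$. Also, $\ln(1+\zeta^2)\le2\Lambda\min\{1,\zeta^2\}$. Lemmas 1 and 3 therefore give (7) with
$$\Phi(\xi)=C(1+\gamma^2h^2\xi^2)^{-\alpha/2},\tag{15}$$
and all constants depend only on $A$ and $\mathcal D$. The case $\zeta=0$ is trivial. Taking $Y=0$ and $S=\emptyset$ proves (3).

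If $\mathcal D$ has a density and $a>0$ is given, choose the ball and $\theta$ so that $1-p^2(1-\theta)\le e^{-2\lambda a}$. Lemmas 1 and 4 give (7) with
$$\Phi(\xi)=C(1+|\xi|)^{-a},\tag{16}$$
where the constants may also depend on $\gamma$ and $a$. Fourier inversion proves (c).

For (a), we use Esseen's concentration inequality [18, Ch. III]. With an absolute constant, for every $\delta>0$,
$$\sup_z\mathbb P(z\le G\le z+\delta)\le C\delta\int_{|\xi|\le1/\delta}|\varphi(\xi)|\,d\xi.\tag{17}$$
For $a=\min\{\alpha,1/2\}$, (15) gives $\Phi(\xi)\le C(\gamma h|\xi|)^{-a}$. Hence
$$\delta\int_{|\xi|\le1/\delta}\Phi(\xi)\,d\xi\le C\big(\delta/(\gamma h)\big)^a,\tag{18}$$
which proves (a).

For (b), choose $\gamma_j\ge1/2$ so that $\alpha\ge j+2$ for $\gamma\ge\gamma_j$. Bernoulli's inequality gives $(1+u^2)^{\alpha/2}\ge(1+\alpha u^2/(j+2))^{(j+2)/2}$. Therefore, with constants depending on $j$,
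$$\int_{\mathbb R}|\xi|^j\Phi(\xi)\,d\xi\le C(\gamma h\sqrt\alpha)^{-j-1}\le C_j\big(\sqrt{1-\gamma}/h\big)^{j+1}.\tag{19}$$
Fourier inversion proves (b). ∎

### B. Proof of Proposition 1

The first statement follows from $P\ge Q_K$ and the fact that $A$ is nilpotent exactly when $A^n=0$.

For the second, note that $H_m=\sum_t\gamma^t\Pi(A^t)^TQ_KA^{t+m}\Pi$ is analytic in $\gamma$ on a disc of radius greater than one. Suppose that $h=0$ for infinitely many $\gamma\in(0,1)$. Then $\Pi(A^t)^TQ_KA^{t+m}\Pi=0$ for all $t\ge0$ and $n\le m<2n$. By the Cayley–Hamilton theorem, this holds for all $m\ge n$.

Since $\chi(A)A^n=0$ and $\chi(0)\ne0$, the matrix $A^n$ is a linear combination of higher powers of $A$. By iteration, each $A^t$ with $t\ge n$ is a linear combination of the $A^{t+m}$ with $m\ge n$. Hence $\Pi(A^t)^TQ_KA^t\Pi=0$, and so $Q_KA^t\Pi=0$. ∎

### C. Proof of Theorem 2

We take $\Phi$ from (15) in R1 and R2, and from (16) with any fixed $a>1$ in R3.

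**Lemma 5.** *If $\mathbb E\|w_0\|^2<\infty$, then in each regime $d_{\rm Kol}(G,G+Y)\le C\omega(\delta)$ for every quadratic series with $\|Y\|_*\le\delta$.*

*Proof.* Let $\varphi_Y$ be the characteristic function of $G+Y$. Then
$$\varphi_Y(\xi)-\varphi(\xi)=\mathrm i\xi\int_0^1\mathbb E\big[Ye^{\mathrm i\xi(G+sY)}\big]\,ds.$$
Each monomial of $Y$ involves at most two disturbances. Condition on them, apply (7) to $sY$, and sum over the monomials. This gives
$$|\varphi_Y(\xi)-\varphi(\xi)|\le(1+\mathbb E\|w_0\|^2)\,|\xi|\delta\,e^{C_*|\xi|\delta}\,\Phi(\xi).\tag{20}$$

The smoothing inequality [18, Ch. V] holds for arbitrary distribution functions. With an absolute constant, for every $\Xi>0$, it gives
$$d_{\rm Kol}(G,G+Y)\le C\int_{-\Xi}^{\Xi}\frac{|\varphi_Y(\xi)-\varphi(\xi)|}{|\xi|}\,d\xi+C\sup_z\mathbb P(z\le G\le z+1/\Xi).\tag{21}$$
Take $\Xi=1/\delta$. By (17) and (20), the right side is at most $C\delta\int_{|\xi|\le1/\delta}\Phi$. This is at most $C\omega(\delta)$, by (18) in R1, by (19) in R2, and by (16) in R3. ∎

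*Proof of (4).* Fix $r<1$ larger than the spectral radius of $A$. In $x_t=A^tx+\sum_{\tau<t}A^{t-1-\tau}w_\tau$, the norms of the coefficients sum to at most $C(1+r^t\|x\|)$. Hence
$$\|x_t^TQ_Kx_t\|_*+\|x_t^TPx_t\|_*\le C(1+r^{2t}\|x\|^2).\tag{22}$$
By (6), $\|G_N-G\|_*\le CD_x\gamma^N$. Since $\omega(C\delta)\le C\omega(\delta)$ for $C\ge1$, Lemma 5 gives (4).

*Proof of (5).* Here $\gamma$ and $x$ are fixed, and constants may depend on them. Put $Z_N=\gamma^{-N}(G-G_N)-\kappa$. By (1),
$$\mathbb E[Z_N\mid w_0,\dots,w_{N-1}]=0.$$
The norms $\|Z_N\|_*$ are bounded, and the variables $1$, $\|w_k\|$ and $\|w_k\|\|w_\tau\|$ form a uniformly integrable family. Hence $(Z_N)$ is uniformly integrable.

Let $Y=-\gamma^NZ_N$. Then $G+Y=G_N+\kappa\gamma^N$ depends only on $w_0,\dots,w_{N-1}$. So, for fixed $\xi$,
$$\begin{aligned}\gamma^{-N}|\varphi(\xi)-\varphi_Y(\xi)|&\le\gamma^{-N}\mathbb E\big|e^{\mathrm i\xi\gamma^NZ_N}-1-\mathrm i\xi\gamma^NZ_N\big|\\&\le\mathbb E\min\{2|\xi Z_N|,\ \gamma^N\xi^2Z_N^2\}\longrightarrow0.\end{aligned}$$
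Apply (21) with $\Xi=\Xi_0\gamma^{-N}$ and divide by $\gamma^N$. By (20), the integrand is at most a constant, depending on $\Xi_0$, times the integrable function $\Phi$. Dominated convergence and (17) give
$$\limsup_{N\to\infty}\gamma^{-N}d_{\rm Kol}(G,G_N+\kappa\gamma^N)\le C/\Xi_0.$$
As $\Xi_0$ is arbitrary, $F_N(z)=F(z+\kappa\gamma^N)+o(\gamma^N)$ uniformly in $z$. The density $f$ is uniformly continuous, so (5) follows.

*Order of the constant.* For $\gamma\ge1/2$, $\kappa$ has exact order $(1-\gamma)^{-1}$. Theorem 1(b) and Proposition 1 give $\max f\le C\sqrt{1-\gamma}$.

Conversely, the centred summands of (1) are martingale differences. With a finite fourth moment, this gives
$$\operatorname{Var}G\le C\sum_k\gamma^{2k}(1+r^{2k}\|x\|^2)\le CD_x.$$
By Chebyshev's inequality, $\max f\ge3/(16\sqrt{\operatorname{Var}G})\ge c/\sqrt{D_x}$. ∎

### D. Proofs of Theorems 3 and 4

Let $\varepsilon=\|\tilde A-A\|$. By the Cauchy integral formula on the circle of radius $r$, there is $\varepsilon_0>0$ such that $\|\tilde A^t-A^t\|\le Cr^t\varepsilon$ for all $t$ whenever $\varepsilon\le\varepsilon_0$. Drive both systems by the same noise, so that
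$$\tilde G-G=\sum_t\gamma^t(\tilde x_t-x_t)^TQ_K(\tilde x_t+x_t).$$
For $\varepsilon\le\varepsilon_0$, we obtain
$$\|\tilde G-G\|_*\le C\varepsilon\sum_t\gamma^t(1+r^t\|x\|)^2\le C\varepsilon D_x,$$
and Lemma 5 applies. For $\varepsilon>\varepsilon_0$, the quantity $\omega(D_x\varepsilon)$ is bounded below by a positive constant, because $h\le C$ and $D_x\sqrt{1-\gamma}\ge1$. The claim then follows from $d_{\rm Kol}\le1$. This proves Theorem 3.

By (22), $\|\sum_{t>T}\gamma^tx_t^TQ_Kx_t\|_*\le CD_x\gamma^{T+1}$. By Lemma 5, the CDF of the sampled variable is within $C\omega(D_x\gamma^{T+1})$ of $F$. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [19] states that an empirical CDF from $M$ samples deviates from the true one by more than $\epsilon$ in sup norm with probability at most $2e^{-2M\epsilon^2}$. The triangle inequality proves Theorem 4. ∎

### E. Proof of Theorem 5

Here constants may depend on $x$ and $\gamma$. The noise is bounded, so $|G-G_N|\le C\gamma^N$ for every noise sequence.

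(a) We may assume $a>0$. The return is continuous on the compact space of noise sequences, so it attains a minimum $z_0$. Matching the first $N$ terms of a minimising sequence gives
$$F(z_0+2C\gamma^N)\ge p_{\min}^N.$$
Choose $g\in C_c^\infty(\mathbb R)$ with $g\ge0$ on $[0,\infty)$, $g=1$ on $[0,1]$, and vanishing moments of orders $0,\dots,\lceil a\rceil$. The moments can be adjusted on $(-2,-1)$ without affecting the other conditions. Since $G\ge z_0$, for every $\delta>0$,
$$F(z_0+\delta)\le\mathbb E\,g\Big(\frac{G-z_0}\delta\Big)\le C\int|\hat g(u)|\,|\varphi(u/\delta)|\,du\le C\delta^a\int|\hat g(u)|\,|u|^{-a}\,du.$$
The last integral is finite because of the vanishing moments. Thus $p_{\min}^N=O(\gamma^{aN})$, which proves (a).

(b) For every $N$, the support of the law is covered by $s^N$ intervals of length $2C\gamma^N$. It is therefore a null set when $s\gamma<1$.

(c) The function $F$ is continuous by Theorem 1(a), whereas $F_N$ has a jump of size at least $p_{\max}^N$.

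(d) Here $w_k^2=1$, so $G$ and $G_N$ are distinct constants. ∎

### F. Proof of Proposition 2

Take $\mu=\mathcal D$, so that $p=1$. Put $\beta_k=2|\xi|P\gamma^{k+1}$, and call $k$ admissible if $\pi/3<\beta_k\le2^k\pi/3$. For large $|\xi|$, the admissible integers form an interval of length
$$\Big(\frac1\lambda-\frac1{\lambda+\ln2}\Big)\ln|\xi|+O(1).$$
For each of them, there is a unique $\ell(k)\in\{1,\dots,k\}$ with $\beta_k2^{-\ell(k)}\in(\pi/6,\pi/3]$. Put $\tau(k)=k-\ell(k)$. As $\ell$ is nonincreasing, $\tau(k)-\tau(k')\ge k-k'$ for $k>k'$.

Select pairs $\{\tau(k),k\}$ downwards, starting from the largest admissible index. After $k$, select $k-5$, unless it is an already selected value of $\tau$; in that case select $k-6$. Selected values of $\tau$ differ by at least five, so the pairs are disjoint. Their number is at least one sixth of the above length, minus a constant.

Take any subfamily and define $y_i,z_i,M_{ij}$ as in Lemma 3. Then
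$$|M_{ii}|\in(\pi/6,\pi/3],\qquad\sum_{j<i}|M_{ij}|\le\frac\pi3\sum_{m\ge1}2^{-5m}=\frac\pi{93}.$$
We bound the $L^2$ norm of the operator that averages a function of $z$ against the kernel $\exp(\mathrm i\sum_{i,j}M_{ij}y_iz_j)$.

First omit the terms with $j<i$. The operator then factorises like a fast Fourier transform, as in [16]. For $i=1,2,\dots$ in turn, average over $z_i$ against $e^{\mathrm iM_{ii}y_iz_i}$, and then multiply by the unimodular function $\exp(\mathrm iy_i\sum_{j>i}M_{ij}z_j)$. Since
$$e^{\mathrm iMyz}=\cos M+\mathrm iyz\sin M\qquad(y,z=\pm1),\tag{23}$$
each averaging step has norm $\max\{|\cos M_{ii}|,|\sin M_{ii}|\}\le\sqrt3/2$.

By (23), restoring one omitted term multiplies the norm by at most $1+|M_{ij}|\le e^{|M_{ij}|}$. Hence (8) holds with
$$\theta=\tfrac{\sqrt3}2\,e^{\pi/93}<e^{-0.11}.$$
We have $0.11/6>0.018$ and $1/(\lambda+\ln2)<1.5$. Lemma 1 therefore gives (7) with $\Phi(\xi)=C(1+|\xi|)^{-a}$, where the constants may depend on $\gamma$ but not on $x$.

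For $\gamma\ge0.99$ we have $1/\lambda>99.4$, so $a>1.7$. Appendices C and D use regime R3 only through (16) with some $a>1$, so their conclusions apply. For $\gamma\ge0.999$ we have $a>17$, and Fourier inversion gives a density of class $C^{16}$. ∎
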